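# The largest rejection rate of the KPSS test under local stationarity, with implications for brain imaging residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest limiting rejection probability of the KPSS stationarity test over centered, short-range dependent series whose variance and autocorrelation change arbitrarily with time. The answer has a closed form at every tabulated significance level. At the nominal 5% level it is 23.9% for the level test and 32.9% for the trend test. The proof rests on a new rank reduction inequality for Gaussian quadratic forms. We also obtain the smallest critical values that are valid over the whole class. As an application, we show that a rejection rate of 96.7%, reported for fMRI residuals in support of a locally stationary error model, is far above what that model permits in large samples.

## 1 Introduction

The noise in a functional magnetic resonance imaging (fMRI) scan need not keep the same variance or autocorrelation from start to finish. Locally stationary processes [16] allow such changes while retaining a zero mean and weak temporal dependence. To decide whether this generality is needed, analysts often turn to the test of Kwiatkowski, Phillips, Schmidt and Shin (KPSS) [8], which was designed to detect unit roots.

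Ding, Yu, Zhang and Kong [6] study the multivariate functional response model
$$
\boldsymbol Y(t)=\sum_{j=1}^s X_j\boldsymbol\beta_j(t)+\boldsymbol\epsilon(t)\in\mathbb R^p, \tag{1.1}
$$
in which each coordinate of the error is centered, locally stationary and short-range dependent. To support this assumption, they apply the 5% KPSS trend test to residuals from the Human Connectome Project and report that 96.7% of the series are rejected. We ask how often the test *can* reject when the assumption holds. For every tabulated critical value $x$, we prove that the largest limiting rejection probability is
$$
\max\Big\{\mathbb P\big((a+b)Z_1^2>x\big),\ \mathbb P\big(aZ_1^2+bZ_2^2>x\big)\Big\}. \tag{1.2}
$$
Throughout, the $Z_i$ are independent standard normal variables, $(a,b)=(1/4,1/12)$ for the level test, and $(a,b)=(1/12,1/20)$ for the trend test.

The closest work is that of Cavaliere and Taylor [5], who derived the limit law of the KPSS statistic for a given variance profile and showed that its size can be distorted. Variance breaks were studied in [4], and Bai and Wu [2] calibrate KPSS-type tests for locally stationary errors by the bootstrap. Roberts and Patterson [12] examine by simulation how well KPSS detects a changing variance. Worst-case analysis over unequal variances is familiar for the $t$-test [7], but we know of no such evaluation for KPSS. On the probabilistic side, Székely and Bakirov [13] found the extremal probabilities of nonnegative Gaussian quadratic forms $Q$ with a given mean. In particular,
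$$
\mathbb P(Q>y\,\mathbb EQ)\le \mathbb P(Z_1^2>y)\qquad\text{for } y\ge1.54. \tag{1.3}
$$

Our analysis goes beyond these results in three ways. First, we maximize over all profiles and identify least favorable ones. Second, a bound based on the mean alone is not sharp at the 5% and 10% levels, and for the 10% trend test it equals one. We reach these levels through a new inequality, which moves the small eigenvalues of a quadratic form into its leading ones at an explicit exchange rate. Third, the bound carries over to the fraction of rejected residual series in (1.1), under arbitrary dependence between brain regions.

Section 2 describes the test and the extremal problem, and Section 3 states the results. Section 4 evaluates the bounds. Section 5 returns to the imaging data, and Section 6 lists what remains open. All proofs are in the supplementary material.

## 2 Model setup and testing procedure

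Model (1.1) is observed for $n$ independent subjects at $T$ equally spaced times. This gives $np$ error series $\epsilon_{il}=(\epsilon_{il}(t_k))_{k\le T}$. We first consider a single series $\epsilon=(\epsilon_1,\dots,\epsilon_T)$.

Let $e$ be its least squares residual after regression on a constant (the *level* test), or on a constant and time (the *trend* test). For a lag $0\le\ell<T$, the KPSS statistic is
$$
\mathcal K_T=\frac{T^{-2}\sum_{k=1}^T(e_1+\dots+e_k)^2}{N(e)^2},\qquad
N(e)^2=\frac1T\sum_{j,k=1}^T\Big(1-\frac{|j-k|}{\ell+1}\Big)_+e_je_k. \tag{2.1}
$$
The test rejects when $\mathcal K_T>x$.

To describe the possible limits, define $g_u\in L^2[0,1]$, for $0\le u\le1$, by
$$
g_u(t)=\begin{cases}\mathbf 1\{u\le t\}-t&\text{(level)},\\ \mathbf 1\{u\le t\}-t+3(2u-1)t(1-t)&\text{(trend)}.\end{cases}
$$
A *profile* is a probability measure $\mu$ on $[0,1]$. It records how the long-run variance is spread over time, so stationarity corresponds to Lebesgue measure. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_\mu=\int g_u\otimes g_u\,\mu(du)$, and put
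$$
Q_\mu=\sum_i\lambda_iZ_i^2,\qquad \Psi(x)=\sup_\mu\mathbb P(Q_\mu>x). \tag{2.2}
$$
We write $\tau=a+b$, which is $1/3$ for the level test and $2/15$ for the trend test.

## 3 Theoretical results

We measure dependence as in Wu [14]. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Definition 3.1.** Let $\epsilon_k=G_k(\dots,\eta_{k-1},\eta_k)\in L^q$, with i.i.d. inputs $\eta_i$. Let $\epsilon_{k,j}^*$ be the value obtained when $\eta_{k-j}$ is replaced by an independent copy. The *physical dependence measure* is $\delta(j,q)=\max_k\|\epsilon_k-\epsilon_{k,j}^*\|_q$, for $j\ge0$.

**Assumption 3.2.** There are $q>2$, $\kappa>0$ and a summable sequence $(\delta_j)$, none depending on $T$, such that
$$
\mathbb E\epsilon_k=0,\qquad \delta(j,q)\le\delta_j,\qquad \operatorname{Var}\Big(\sum_{k\le T}\epsilon_k\Big)\ge\kappa T .
$$

We denote this class of laws by $\mathcal C_T$. The maps $G_k$ may depend on $k$ and $T$ in any way, so abrupt changes are allowed. The class contains the errors of [6], provided their long-run variance does not degenerate.

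The first result reduces the testing problem to (2.2). For a fixed variance profile, the underlying limit law is that of [5].

**Theorem 3.3.** *Let $x>0$ and $\ell=o(T)$.*

*(i) If $\ell\to\infty$, then*
$$
\limsup_{T\to\infty}\ \sup_{\mathcal C_T}\ \mathbb P(\mathcal K_T>x)\le\Psi(x).
$$
*Moreover, $\Psi(x)$ is the supremum of the limiting rejection probabilities of the series $\epsilon_k=\sigma(k/T)Z_k$ over smooth positive functions $\sigma$. Hence no smaller bound holds for all constants in Assumption 3.2.*

*(ii) Let $R>0$, and allow the lag to stay bounded. Over the laws in $\mathcal C_T$ that satisfy $\operatorname{Var}(\sum_k\epsilon_k)/T\le R\,\mathbb EN(\epsilon)^2$, the same upper bound holds with $\Psi(x/R)$ in place of $\Psi(x)$.*

Our main result solves the extremal problem.

**Theorem 3.4.**

*(i) For $x\ge8\tau/9$,*
$$
\Psi(x)=\max\Big\{\mathbb P(\tau Z_1^2>x),\ \mathbb P(aZ_1^2+bZ_2^2>x)\Big\}. \tag{3.1}
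$$
*The first probability is attained by a unit mass at one endpoint of $[0,1]$, and the second by equal masses at the two endpoints. For $x\ge2\tau$ the first is the larger.*

*(ii) As $x\downarrow0$,*
$$
\log\{1-\Psi(x)\}\sim-\frac1{8x}\sim\log\mathbb P(Q_{\rm Leb}\le x).
$$

**Remark 3.5.** The threshold $8\tau/9$ is $0.2963$ for the level test and $0.1185$ for the trend test. Part (i) therefore covers all eight critical values in [8]. Part (ii) shows that some threshold is necessary. It also describes a lag that is much too short, which means a large $R$ in Theorem 3.3. Rejection then becomes nearly certain, but on the logarithmic scale no profile brings it closer to certainty than a constant variance does.

**Corollary 3.6.** *For $0<\alpha\le0.15$, the smallest $x$ with $\Psi(x)\le\alpha$ is $\tau z_{1-\alpha/2}^2$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

We now return to (1.1). For any estimator of the coefficient functions, write the residual series as $\epsilon_{il}-d_{il}$, where $d_{il}(t)=\sum_jx_{ij}\{\widehat\beta_{jl}(t)-\beta_{jl}(t)\}$.

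**Corollary 3.7.** *Suppose that every $\epsilon_{il}$ satisfies Assumption 3.2 with the same constants, that $n,T,\ell\to\infty$ with $\ell=o(T)$, and that*
$$
\frac1{np}\sum_{i,l,k}d_{il}(t_k)^2\to0\quad\text{in probability}. \tag{3.2}
$$
*Then the fraction of the $np$ residual series rejected at critical value $x$ is at most $\Psi(x)+o_{\mathbb P}(1)$. The number of regions and the dependence between them are unrestricted.*

**Remark 3.8.** Condition (3.2) says that the residuals represent the errors accurately enough for the test to be about the errors. It is a separate requirement and does not follow from the error bound in [6].

The lower bound on the variance in Assumption 3.2 also cannot be dropped. If only $\epsilon_1$ is nonzero, the trend statistic tends to $2/15>0.119$, and the 10% test always rejects.

## 4 Numerical results

Polar coordinates give
$$
\mathbb P(aZ_1^2+bZ_2^2>x)=\frac1\pi\int_0^\pi\exp\Big\{-\frac{x}{a+b+(a-b)\cos\varphi}\Big\}\,d\varphi ,
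$$
so (3.1) can be evaluated without simulation. In the table, the bold entry in each row is $\Psi(x)$. The last column is the critical value of Corollary 3.6.

| Test | Nominal level | Tabulated $x$ | One endpoint | Two endpoints | Valid critical value |
|---|---|---|---|---|---|
| Level | 10% | 0.347 | 0.3076 | **0.3321** | 0.902 |
| Level | 5% | 0.463 | **0.2386** | 0.2384 | 1.280 |
| Level | 2.5% | 0.574 | **0.1894** | 0.1758 | 1.675 |
| Level | 1% | 0.739 | **0.1365** | 0.1139 | 2.212 |
| Trend | 10% | 0.119 | 0.3448 | **0.4033** | 0.361 |
| Trend | 5% | 0.146 | 0.2954 | **0.3294** | 0.512 |
| Trend | 2.5% | 0.176 | 0.2506 | **0.2635** | 0.670 |
| Trend | 1% | 0.216 | **0.2031** | 0.1961 | 0.885 |

Once it is known that $\mathbb EQ_\mu\le\tau$ (Lemma S.5), inequality (1.3) also yields the last column and the three rows with $x\ge1.54\tau$. The other five rows need more. For example, no bound that uses only $\mathbb EQ_\mu\le\tau$ can fall below $0.36$ for the 5% trend test, or below $1$ for the 10% trend test.

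## 5 Real data application

The analysis in [6] has $n=845$ subjects, $p=68$ regions and $T=284$ time points. Its reported rejection rate is 96.7%, whereas Corollary 3.7 allows at most 32.9% in the limit.

Correlation between regions does not explain the gap. Computed from the errors themselves, the rejection rate is an average of 845 independent variables in $[0,1]$. By Hoeffding's inequality, it exceeds its mean by $0.1$ with probability below $10^{-7}$. A few exceptional series do not explain it either. If a fraction $w$ of the series is always rejected and the rest obey the limiting bound, then $w+0.3294(1-w)\ge0.967$ forces $w\ge0.95$.

Three kinds of explanation remain:

1. The residuals have a time-varying mean, such as a task response that the fit has not removed.
2. The errors have persistent dependence, such as a slow drift within each subject.
3. The large-sample approximation fails at $T=284$, for instance because the lag, which is not reported, is too short. This produces high rejection rates for stationary series as well [10].

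We have not reanalyzed the images and cannot choose among these. None of them is evidence for a centered, short-range dependent, locally stationary error. Changes in variance or autocorrelation call for a test designed to detect them, such as [11].

## 6 Discussion

We have found the exact worst-case limiting rejection rate of both KPSS tests at all tabulated levels. The worst case puts the variance at the ends of the observation window. Even then, the 5% tests reject less than one third of the time.

Several questions remain. First, for $x<8\tau/9$ we have only the asymptotic statement in Theorem 3.4(ii), and we do not know the exact point at which (3.1) stops holding. Second, the bound is approached by extreme profiles, so it would be useful to solve (2.2) under a bound on the ratio of the largest to the smallest variance. Third, our results are asymptotic in $T$ and give no finite-sample size guarantee.

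---

# Supplementary material

## S.1 Some preliminaries

Let $Q=\sum_i\lambda_iZ_i^2$ be a finite sum with at least two terms and positive weights. Let $f$ be its density. For $x>0$, let $m_i=\mathbb E(Z_i^2\mid Q=x)$, using the version that is continuous in $x$. Then
$$
\sum_i\lambda_im_i=x,\qquad \frac{\partial}{\partial\lambda_i}\mathbb P(Q>x)=f(x)\,m_i. \tag{S.1}
$$
The second identity holds because both sides have Laplace transform $\mathbb E(Z_i^2e^{-vQ})$ in $x$. Differentiation in the weights is also the starting point of [3, 13].

Suppose there are only two terms, with $\lambda_1\ge\lambda_2$. Given $Q=x$, the polar angle $\varphi$ of $(\sqrt{\lambda_1}Z_1,\sqrt{\lambda_2}Z_2)$ has density proportional to $e^{\theta\cos2\varphi}$. This gives
$$
m_1=\frac{x\{1+B(\theta)\}}{2\lambda_1},\qquad m_2=\frac{x\{1-B(\theta)\}}{2\lambda_2},\qquad \theta=\frac x4\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big), \tag{S.2}
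$$
where $B=I_1/I_0$ is the ratio of modified Bessel functions. Since $B$ and $B'$ are the mean and variance of $\cos2\varphi$, the function $B$ increases strictly from $0$ to $1$. It satisfies $B(\theta)\sim\theta/2$ at zero, and
$$
B'=1-B^2-B/\theta. \tag{S.3}
$$

For $c\ge1$ put
$$
y_c=\frac{32}{25c-9}.
$$
The following general inequality is our main tool.

**Theorem S.1 (Rank reduction).** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be summable, with $\lambda_1>0$. Fix $k\ge1$ and $c\ge1$, and write $h=\sum_{i\le k}\lambda_i$ and $r=\sum_{i>k}\lambda_i$. If $x\ge y_c(h+cr)$, then*
$$
\mathbb P\Big(\sum_{i\ge1}\lambda_iZ_i^2>x\Big)\le\mathbb P\Big(\frac{h+cr}{h}\sum_{i\le k}\lambda_iZ_i^2>x\Big).
$$

For $c=k=1$, this is (1.3) on the smaller range $y\ge2$. Taking $c>1$ lowers the threshold. For example, $y_{9/5}=8/9$, so the comparison then holds even below the mean of the dominating form.

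## S.2 Technical proofs

### S.2.1 Some auxiliary lemmas

**Lemma S.2.** *(i) The function $Y(\theta)=\theta(1-B^2)/B$ is strictly decreasing, with $Y(0+)=2$.*

*(ii) For all $\theta>0$, $2\theta(1-B)\le32/25$.*

*Proof.* (i) Put $D=Y-2/(1+B^2)$, so that $D(0+)=0$. By (S.3), $\theta B'=(Y-1)B$. Hence
$$
Y'=-\frac{1+B^2}{B}D,\qquad D'=-\frac{1+B^2}{B}D+\frac{4BB'}{(1+B^2)^2}.
$$
Thus $D'>0$ wherever $D\le0$. If $D(\theta_1)\le0$ for some $\theta_1>0$, then $D$ is negative and increasing on $(0,\theta_1)$, which contradicts $D(0+)=0$. So $D>0$ and $Y'<0$.

(ii) By (S.3), the function $U=\theta(1-B)$ satisfies $U'=1-2U+U^2/\theta$. Suppose that $U$ first reaches $16/25$ at $\theta_0$. Then $U'(\theta_0)\ge0$, which forces $\theta_0\le256/175<3/2$.

The recurrences $I_0=I_2+2I_1/\theta$ and $I_1=I_3+4I_2/\theta$ give $1/B\le2/\theta+\theta/4$. Therefore
$$
U\le\frac{\theta(8-4\theta+\theta^2)}{8+\theta^2}.
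$$
This bound is below $16/25$ exactly when $25\theta^3-116\theta^2+200\theta-128<0$. The cubic is increasing and equals $-37/8$ at $3/2$. Hence $U(\theta_0)<16/25$, a contradiction. ∎

**Lemma S.3.** *In the setting of (S.1), suppose that $\lambda_i\le\lambda_j$. Then, for every $x>0$ and $c\ge1$,*
$$
m_i\le c\max\{y_c,m_j\}.
$$

*Proof.* Equal weights give $m_i=m_j$, so let $\rho=\lambda_i/\lambda_j<1$. Put $A=32/25$. Let $\widetilde m_i,\widetilde m_j$ be the conditional means of $Z_i^2,Z_j^2$ given $\lambda_iZ_i^2+\lambda_jZ_j^2$. By (S.2) and Lemma S.2,
$$
(1-\rho)\widetilde m_i=2\theta(1-B)\le A,\qquad
\frac1{\widetilde m_i}-\frac\rho{\widetilde m_j}=\frac{1-\rho}{Y(\theta)}\ge\frac{1-\rho}2 .
$$
The other terms of $Q$ are independent of $(Z_i,Z_j)$. Thus $m_i=\mathbb E(\widetilde m_i\mid Q=x)$, and likewise for $j$. The function $v\mapsto\{\rho/v+(1-\rho)/2\}^{-1}$ is concave, so Jensen's inequality gives
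$$
(1-\rho)m_i\le A,\qquad \frac1{m_i}\ge\frac\rho{m_j}+\frac{1-\rho}2 .
$$

Suppose that $m_i>cy_c$, and note that $cy_c>A$. The first inequality yields $(1-\rho)/\rho\le A/(m_i-A)$. The second then yields
$$
\frac{m_i}{m_j}\le1+\frac{1-\rho}{\rho}\Big(1-\frac{m_i}2\Big)\le1+\frac{A(1-m_i/2)_+}{m_i-A}.
$$
The last expression is nonincreasing in $m_i>A$ and equals $c$ at $m_i=cy_c$. Hence $m_i\le cm_j$. ∎

The next lemma concerns two terms. Its two steps go back to [15] and to [3, 13], respectively. We include a short proof.

**Lemma S.4.** *Let $\lambda_1\ge\lambda_2\ge0$ satisfy $\lambda_1+\lambda_2\le\tau$ and $\lambda_1\lambda_2\le ab$. For every $x>0$, the probability $\mathbb P(\lambda_1Z_1^2+\lambda_2Z_2^2>x)$ is at most the maximum in (3.1). For $x\ge2\tau$, that maximum is $\mathbb P(\tau Z_1^2>x)$.*

*Proof.* The bound is immediate if $\lambda_2=0$. Otherwise, follow the path $(\lambda_1e^v,\lambda_2e^{-v})$, $v\ge0$. By (S.1) and (S.2), the tail probability has derivative $f(x)xB(\theta)\ge0$ along it. The product of the weights stays fixed, so we may assume that their sum is $\tau$.

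The weights are now $\tau(1\pm d)/2$, and the product constraint says that $(a-b)/\tau\le d\le1$. Put $y=x/\tau$. By (S.1) and (S.2), for $0<d<1$ the derivative of the tail in $d$ has the sign of
$$
B\Big(\frac{yd}{1-d^2}\Big)-d .
$$
This is also the sign of $y-Y(B^{-1}(d))$, which increases with $d$ by Lemma S.2(i). The derivative can therefore change sign only from negative to positive, and the maximum is at an endpoint. The endpoints give the weights $(a,b)$ and $(\tau,0)$. If $y\ge2$, the derivative is positive throughout. ∎

**Lemma S.5.** *Let $(c,c')=(2,16)$ for the level test and $(c,c')=(9/5,28)$ for the trend test. For every profile $\mu$, the eigenvalues of $C_\mu$ and the remainder $r=\sum_{i\ge3}\lambda_i$ satisfy*
$$
\lambda_1+\lambda_2+cr\le\tau,\qquad \frac{\lambda_1}a+\frac{\lambda_2}b+c'r\le2. \tag{S.4}
$$

*Proof.* Let $P_i$ be the Legendre polynomials, so that the functions $\phi_i(t)=\sqrt{2i+1}\,P_i(2t-1)$ are orthonormal. Put $j=1$ for the level test and $j=2$ for the trend test. Write $z=2u-1$ and $w=z^2$. Direct integration gives
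$$
g_u=-\sqrt a\,P_j(z)\,\phi_{j-1}-\sqrt b\,P_{j+1}(z)\,\phi_j+\widetilde g_u, \tag{S.5}
$$
where $\widetilde g_u$ is the component of $\mathbf 1_{[u,1]}$ orthogonal to the polynomials of degree at most $j$.

Let $V=\|\widetilde g_u\|^2$. Using $P_1^2=w$, $P_2^2=(3w-1)^2/4$ and $P_3^2=w(5w-3)^2/4$, we obtain the following identities.

| | Level | Trend |
|---|---|---|
| $V$ | $\frac1{16}(1-w)(1+3w)$ | $\frac1{16}(1-w)(1-2w+5w^2)$ |
| $\tau-aP_j^2-bP_{j+1}^2-cV$ | $\frac3{16}(1-w)^2$ | $\frac1{20}w(1-w)(7-5w)$ |
| $2-P_j^2-P_{j+1}^2-c'V$ | $\frac34(1-w)^2$ | $\frac12w(1-w)(9-5w)$ |

All entries are nonnegative for $0\le w\le1$.

Let $\Pi_1$ and $\Pi_2$ project onto the spans of $\{\phi_{j-1}\}$ and $\{\phi_{j-1},\phi_j\}$. For $\omega_1\le\omega_2\le\omega_3$, set
$$
\Omega=\omega_3\,\mathrm{Id}-(\omega_3-\omega_2)\Pi_2-(\omega_2-\omega_1)\Pi_1 .
$$
Ky Fan's maximum principle gives $\operatorname{tr}(\Pi_1C_\mu)\le\lambda_1$ and $\operatorname{tr}(\Pi_2C_\mu)\le\lambda_1+\lambda_2$. Therefore
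$$
\omega_1\lambda_1+\omega_2\lambda_2+\omega_3r\le\operatorname{tr}(\Omega C_\mu)=\int\big(\omega_1aP_j^2+\omega_2bP_{j+1}^2+\omega_3V\big)\,d\mu .
$$
Apply this with $(1,1,c)$ and with $(1/a,1/b,c')$. The latter triple is $(4,12,16)$ or $(12,20,28)$, so both are ordered as required. The table then gives (S.4). ∎

### S.2.2 Proof of Theorem S.1

We may assume $r>0$. By monotone convergence, it suffices to treat finitely many positive weights. For $0\le v<1$, let
$$
Q_v=\Big(1+\frac{vcr}{h}\Big)\sum_{i\le k}\lambda_iZ_i^2+(1-v)\sum_{i>k}\lambda_iZ_i^2 .
$$
The weights remain ordered. With $m_i=\mathbb E(Z_i^2\mid Q_v=x)$, define
$$
M_+=\frac1h\sum_{i\le k}\lambda_im_i,\qquad M_-=\frac1r\sum_{i>k}\lambda_im_i .
$$
If $f_v$ is the density of $Q_v$, then (S.1) gives
$$
(h+vcr)M_++(1-v)rM_-=x,\qquad \frac d{dv}\mathbb P(Q_v>x)=f_v(x)\,r\,(cM_+-M_-).
$$

Apply Lemma S.3 to each $i>k$ and to the index $j\le k$ that minimizes $m_j$. It gives $M_-\le c\max\{y_c,M_+\}$. If $M_+<y_c$, the first identity would imply
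$$
x<y_c\{h+vcr+(1-v)cr\}=y_c(h+cr),
$$
contrary to the hypothesis. Thus $M_+\ge y_c$, and so $M_-\le cM_+$. The tail probability is therefore nondecreasing in $v$. Letting $v\uparrow1$ proves the theorem. ∎

### S.2.3 Proof of Theorem 3.3

*Continuity.* The map $u\mapsto g_u$ is continuous in $L^2$ and never zero. Hence $\mu\mapsto C_\mu$ is continuous from the weak topology to the trace norm, and each $Q_\mu$ has a continuous distribution. It follows that $\mathbb P(Q_\mu>x)$ is jointly continuous in $(\mu,x)$. Since the set of profiles is compact, $\Psi$ is continuous.

*Approximation by finite dependence.* We use a standard decomposition [9, 14]. Let $\epsilon_k^{[J]}=\mathbb E(\epsilon_k\mid\eta_{k-J},\dots,\eta_k)$, with $\epsilon_k^{[-1]}=0$. The increments $D_{k,j}=\epsilon_k^{[j]}-\epsilon_k^{[j-1]}$ satisfy $\|D_{k,j}\|_q\le\delta_j$. Moreover, $D_{k,j}$ and $D_{k',j'}$ are orthogonal unless $k-j=k'-j'$.

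Write $\Delta_J=\sum_{j>J}\delta_j$. For deterministic $\alpha_k$ in any Hilbert space and $J\ge-1$, we obtain
$$
\mathbb E\Big\|\sum_k\alpha_k\big(\epsilon_k-\epsilon_k^{[J]}\big)\Big\|^2\le\Delta_J^2\sum_k\|\alpha_k\|^2,\qquad
|\operatorname{Cov}(\epsilon_k,\epsilon_{k+i})|\le\gamma_i:=\sum_j\delta_j\delta_{j+i}. \tag{S.6}
$$
The sequence $(\gamma_i)$ is summable.

*The numerator.* Take any sequence of laws in $\mathcal C_T$, and put $F_T(u)=T^{-1}\operatorname{Var}(\sum_{k\le Tu}\epsilon_k)$. By (S.6), sums over disjoint intervals have covariance $o(T)$, and the variance of each sum is at most $\Delta_{-1}^2$ times its length. Along a subsequence, $F_T$ therefore converges to a nondecreasing Lipschitz function $F$ with $F(1)\ge\kappa$. Let $\mu=dF/F(1)$.

For a fixed partition of $[0,1]$, the block sums divided by $\sqrt T$ converge to independent centered normal variables, whose variances are the increments of $F$. This follows from the central limit theorem for $J$-dependent arrays with bounded $q$th moments, on letting $J\to\infty$ in (S.6).

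The numerator of (2.1) equals $\|T^{-1/2}\sum_kg_{k,T}\,\epsilon_k\|^2$, for deterministic functions $g_{k,T}$ that differ from $g_{k/T}$ by $O(1/T)$ uniformly. Approximate $u\mapsto g_u$ by step functions and apply (S.6) with $J=-1$. The numerator then converges in law to $F(1)Q_\mu$.

*The denominator.* Extend each sequence by zero outside $\{1,\dots,T\}$. Then
$$
N(\epsilon)^2=\frac1{T(\ell+1)}\sum_{i\in\mathbb Z}\Big(\sum_{k=i}^{i+\ell}\epsilon_k\Big)^2\le\frac{\ell+1}T\sum_k\epsilon_k^2. \tag{S.7}
$$
In particular, $N$ is a norm. By (S.6), $\mathbb EN(\epsilon-\epsilon^{[J]})^2\le\Delta_J^2$.

For $\epsilon^{[J]}$, the squared window sums in (S.7), divided by $\ell+1$, are bounded in $L^{q/2}$ by Rosenthal's inequality. They are $(\ell+J)$-dependent, and $\ell+J=o(T)$. Truncation and Chebyshev's inequality show that their centered average tends to zero in $L^1$. Letting $J\to\infty$ gives $N(\epsilon)^2-\mathbb EN(\epsilon)^2\to0$ in probability.

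The fitted constant or line is $O_{\mathbb P}(T^{-1/2})$ uniformly in time. Hence (S.7) gives $N(e-\epsilon)\to0$ in probability.

*Conclusion.* Under the condition in (ii), pass to a further subsequence along which $\mathbb EN(\epsilon)^2\to\omega\ge F(1)/R$. Then $\mathcal K_T$ converges in law to $F(1)Q_\mu/\omega\le RQ_\mu$. Since the original sequence was arbitrary, (ii) follows.

If $\ell\to\infty$, then
$$
\big|\mathbb EN(\epsilon)^2-F_T(1)\big|\le2\sum_{i\ge1}\gamma_i\min\Big\{1,\frac i{\ell+1}\Big\}\to0 .
$$
The limit of $\mathcal K_T$ is then $Q_\mu$, which proves the bound in (i). For $\epsilon_k=\sigma(k/T)Z_k$, the profile has density proportional to $\sigma^2$. Such profiles are weakly dense, so continuity gives sharpness. ∎

### S.2.4 Proof of Theorem 3.4

*Part (i).* Fix $\mu$, and take $c$, $c'$ and $r$ from Lemma S.5. Put $h=\lambda_1+\lambda_2$ and $\lambda_i'=\lambda_i(h+cr)/h$ for $i=1,2$. By (S.4),
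$$
\lambda_1'+\lambda_2'=h+cr\le\tau .
$$
For both tests $y_c\le8/9$, so $x\ge y_c(h+cr)$. Theorem S.1 with $k=2$ gives
$$
\mathbb P(Q_\mu>x)\le\mathbb P(\lambda_1'Z_1^2+\lambda_2'Z_2^2>x).
$$

Next, $c/\sqrt{ab}\le c'$. After squaring, this reads $192\le256$ for the level test and $777.6\le784$ for the trend test. Two applications of the arithmetic–geometric mean inequality, followed by (S.4), give
$$
\sqrt{\lambda_1'\lambda_2'}\le\sqrt{\lambda_1\lambda_2}+\frac{cr}2\le\frac{\sqrt{ab}}2\Big(\frac{\lambda_1}a+\frac{\lambda_2}b+c'r\Big)\le\sqrt{ab}.
$$
Lemma S.4 now yields the upper bound in (3.1).

For equality, note that $\widetilde g_0=\widetilde g_1=0$ in (S.5), and that $P_i(\pm1)=(\pm1)^i$. A unit mass at either endpoint gives the single eigenvalue $a+b$. With equal masses at both endpoints the cross terms cancel, and the eigenvalues are $a$ and $b$.

*Part (ii).* Write $L_\mu(v)=\log\det(\mathrm{Id}+vC_\mu)$, so that $\mathbb Ee^{-vQ_\mu/2}=e^{-L_\mu(v)/2}$. Define $C_\mu^\circ$ and $L_\mu^\circ$ in the same way from the periodic sawtooth
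$$
g_u^\circ(t)=\tfrac12-\big((t-u)\bmod1\big).
$$
Rotating $\mu$ around the circle leaves $L_\mu^\circ$ unchanged, and the average of all its rotations is Lebesgue measure. Concavity of the log determinant and the Fourier series of the sawtooth give
$$
L_\mu^\circ(v)\le L_{\rm Leb}^\circ(v)=2\sum_{i\ge1}\log\Big(1+\frac v{4\pi^2i^2}\Big)=2\log\frac{\sinh(\sqrt v/2)}{\sqrt v/2}\le\sqrt v .
$$

The difference $g_u-g_u^\circ$ is a polynomial in $t$ of degree at most two. Thus $C_\mu$ and $C_\mu^\circ$ have the same compression to a subspace of codimension three. Both have norm at most one, so interlacing gives $|L_\mu-L_\mu^\circ|\le3\log(1+v)$. Consequently
$$
\sup_\mu L_\mu(v)\le\sqrt v+3\log(1+v),\qquad L_{\rm Leb}(v)=\sqrt v+O(\log v)\quad(v\to\infty). \tag{S.8}
$$
Chernoff's bound with $v=1/(4x^2)$ now gives
$$
\log\mathbb P(Q_{\rm Leb}\le x)\le-\frac{1+o(1)}{8x},
$$
in agreement with the classical rate [1].

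It remains to prove a matching lower bound uniformly in $\mu$. Fix $0<\zeta<1/4$, and tilt the law of $Q_\mu$ by $e^{-vQ_\mu/2}$. This replaces each $\lambda_i$ by $\lambda_i/(1+v\lambda_i)$. Take $v=0$ if $\mathbb EQ_\mu\le(1-\zeta)x$. Otherwise, choose $v$ so that the tilted mean is $(1-\zeta)x$. With $\widetilde{\mathbb E}$ denoting the tilted expectation,
$$
\mathbb P(Q_\mu\le x)=e^{-L_\mu(v)/2}\,\widetilde{\mathbb E}\big[e^{vQ_\mu/2};\,Q_\mu\le x\big].
$$

If $v\le4/(\zeta^2x)$, Markov's inequality bounds the last expectation below by $\zeta$. Then (S.8) gives $\log\mathbb P(Q_\mu\le x)\ge-O(x^{-1/2})$.

If $v>4/(\zeta^2x)$, the tilted variance is at most $2x/v\le\zeta^2x^2/2$. Hence $(1-2\zeta)x\le Q_\mu\le x$ with tilted probability at least $1/2$. For all sufficiently small $x$, (S.8) gives
$$
\log\mathbb P(Q_\mu\le x)\ge\frac{(1-2\zeta)xv-(1+\zeta)\sqrt v}2\ge-\frac{(1+\zeta)^2}{8(1-2\zeta)x}.
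$$
Both bounds are uniform in $\mu$. Letting $\zeta\downarrow0$ completes the proof. ∎

### S.2.5 Proofs of Corollaries 3.6 and 3.7

For $\alpha\le0.15$ we have $z_{1-\alpha/2}^2>2$, so Theorem 3.4(i) gives $\Psi(\tau z_{1-\alpha/2}^2)=\alpha$. For every smaller $x$, we have $\Psi(x)\ge\mathbb P(\tau Z_1^2>x)>\alpha$. This proves Corollary 3.6.

For Corollary 3.7, note that the square roots of the numerator and denominator of (2.1) are seminorms of the input series. By the Cauchy–Schwarz inequality and (S.7), each is bounded by the Euclidean norm. Fix $0<x'<x$. There is then a $\zeta>0$, depending only on $x$, $x'$ and $\kappa$, such that rejection of $\epsilon_{il}-d_{il}$ implies at least one of the following events:

1. The statistic computed from $\epsilon_{il}$ exceeds $x'$.
2. The denominator computed from $\epsilon_{il}$ is below $\kappa/2$.
3. The fitting error satisfies $\sum_kd_{il}(t_k)^2>\zeta$.

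The fraction of series with the first event is an average of $n$ independent variables in $[0,1]$, one for each subject. By Theorem 3.3 and Chebyshev's inequality, it is at most $\Psi(x')+o_{\mathbb P}(1)$. The second event has probability tending to zero uniformly, by Section S.2.3. The fraction with the third event tends to zero by (3.2). Letting $x'\uparrow x$ and using the continuity of $\Psi$ proves the corollary. ∎
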